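\documentclass[a4paper, oneside, 11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Non-homogeneous scalar stochastic LQ control with regime switching:
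a short proof by a logarithmic estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Hu, Shi and Xu solved a non-homogeneous stochastic linear quadratic (LQ) control
problem with regime switching by means of a stochastic Riccati system and a
linear system of backward stochastic differential equations (BSDEs) with
unbounded coefficients. We give a short, self-contained proof of their result,
including the unique solvability of both systems. As in their work, the state
is scalar, the horizon is finite, the data are bounded and random, the running
weights are nonnegative and the terminal weight is uniformly positive. One
nondegeneracy condition covers their standard and singular cases together. The
proof rests on a single a priori estimate, obtained from It\^o's formula for
$\log(1+\varepsilon-Y^2)$, which solves both systems through the method of
continuity. It needs no change of measure, no theorem on BMO martingales, and
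no earlier existence, comparison or stability theorem for BSDEs.

\medskip
\textbf{Keywords.} Stochastic LQ problem, regime switching, stochastic Riccati
equation, BSDE with unbounded coefficients, method of continuity.

\medskip
\textbf{Mathematics Subject Classification (2020)} 93E20 60H10 60H30

\section{Introduction}

The Riccati equation of stochastic linear quadratic (LQ) control goes back to
Wonham \cite{Wo}. Bismut \cite{Bi} found that random coefficients turn it into a
nonlinear backward stochastic differential equation (BSDE). Kohlmann and Tang
\cite{KT} solved this equation for a scalar state, and Tang \cite{Ta} solved it
for a vector state with a uniformly positive control weight.

If the coefficients also depend on a Markov chain, there is one equation for
each regime, and the equations are coupled. Hu, Shi and Xu \cite{HSX22} solved
this Riccati system for a scalar state. In \cite{HSX} they added non-homogeneous
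terms to the dynamics and the cost. This leads to a second system, which is
linear but has unbounded coefficients. Their main results are the unique
solvability of a class of such linear systems \cite[Theorem 3.7]{HSX} and the
resulting formulas for the optimal feedback and the optimal value
\cite[Theorem 4.1]{HSX}. Non-homogeneous problems with a vector state have since
been studied by Chen and Luo \cite{CL} and, without switching, by Shao, Xu and
Zhang \cite{SXZ}.

The proof in \cite{HSX} draws on a good deal of theory. For the linear system it
uses four facts about BMO martingales from Kazamaki \cite{Ka}: uniform
integrability of their exponentials, invariance of BMO under the associated
change of measure, the John--Nirenberg inequality and the energy inequalities.
These solve a scalar equation, and a contraction then solves the system. The
solution of the Riccati system is imported from \cite{HSX22}, where it requires
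Lipschitz approximation, a multi-dimensional comparison theorem, a stability
theorem for quadratic BSDEs and a separate uniqueness proof. Its uniform
positivity in the standard case takes two further comparisons. The other
treatments of such linear systems that we know also use BMO theory. Jackson and
\v{Z}itkovi\'c \cite[Section 2]{JZ} cover a larger class by combining a change of
measure with sliceability, a tool used earlier by Delbaen and Tang \cite{DT}.
Cheng, Fu and Xia \cite{CFX} work on an infinite horizon and use truncation,
comparison and the reverse H\"older inequality.

We prove both theorems of \cite{HSX} in full, and also solve the Riccati system,
without these tools. The control problem has a scalar state and bounded data,
and satisfies the positivity conditions of Assumption \ref{assu2}, which contain
both cases of \cite{HSX}. The key is Lemma \ref{key}. It bounds both components
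of a solution $(Y,Z)$ by one application of It\^o's formula to
$\log(1+\varepsilon-Y^2)$. Given this bound, a Neumann series solves the linear
system. The linearization of the Riccati system in logarithmic variables is
again such a linear system, so the implicit function theorem solves the Riccati
system. Completion of squares then solves the control problem. From probability
we need only basic It\^o calculus and the martingale representation theorem.

Several ideas are borrowed. The test function is modelled on the logarithmic one
used to bound weak solutions of elliptic equations
\cite[proof of Theorem 8.16]{GT}, and the method of continuity is classical
\cite[Sections 5.2 and 17.2]{GT}. The closest probabilistic argument that we know
is that of Chikvinidze and Mania \cite[Theorem 2]{CM}. They apply It\^o's formula
to a concave power of the solution of a scalar linear BSDE in order to compare
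BMO norms under two measures. Our use of short time intervals is a simple form
of the slicing in \cite{DT,JZ}. Tevzadze \cite{Te} already solved scalar quadratic
BSDEs by successive small perturbations. The logarithmic form of the Riccati
system, and the monotonicity it provides, appear in the uniqueness proof of
\cite{HSX22}. Section \ref{sec:solution} follows the verification scheme of
\cite{HSX}, with its two admissibility arguments merged into one.

Section \ref{sec:problem} states the control problem. Section \ref{sec:bsde}
proves the estimate and solves the two systems. Section \ref{sec:solution}
derives the optimal feedback and the optimal value.

\section{Problem formulation}\label{sec:problem}

Fix $T>0$. A complete probability space carries an $n$-dimensional Brownian
motion $W$ and an independent Markov chain $\alpha$ on $\cM=\{1,\dots,\ell\}$
with generator $(q_{ij})$. In particular, $q_{ij}\ge0$ for $j\ne i$. We write
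$\cF$ and $\cF^W$ for the augmented filtrations of $(W,\alpha)$ and of $W$. All
processes are progressively measurable. A prime denotes transposition, $I_m$ is
the identity matrix, and $c$ is a positive constant that may change between
occurrences. The arguments $t$ and $\omega$ are usually omitted.

The set $\cU$ of admissible controls consists of the $\cF$-adapted
$\R^m$-valued processes $u$ with $\E\int_0^T|u|^2dt<\infty$. The real-valued
state follows
\begin{equation}\label{state}
dX=(AX+B'u+b)\,dt+(CX+Du+\rho)'dW,\qquad X(0)=x,\quad \alpha_0=i_0,
\end{equation}
and the cost is
\[
J(x,i_0,u)=\E\Big[\int_0^T\Big(Q(X-q)^2+(u-p)'R(u-p)\Big)dt
+G(\alpha_T)\big(X(T)-g(\alpha_T)\big)^2\Big].
\]
In both formulas the coefficient processes are evaluated at $(t,\alpha_t)$. The
LQ problem is to find a control attaining
\begin{equation}\label{LQ}
V(x,i_0):=\inf_{u\in\cU}J(x,i_0,u).
\end{equation}

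\begin{assumption}\label{assu1}
For each $i\in\cM$, the processes $A(i),b(i),q(i),Q(i)\in\R$,
$B(i),p(i)\in\R^m$, $C(i),\rho(i)\in\R^n$, $D(i)\in\R^{n\times m}$ and
$R(i)=R(i)'\in\R^{m\times m}$ are bounded and $\cF^W$-adapted. The real random
variables $G(i)$ and $g(i)$ are bounded and $\cF^W_T$-measurable.
\end{assumption}

\begin{assumption}\label{assu2}
For some constant $\delta>0$ and every $i\in\cM$,
\[
Q(i)\ge0,\qquad R(i)\ge0,\qquad G(i)\ge\delta,\qquad
R(i)+D(i)'D(i)\ge\delta I_m .
\]
\end{assumption}

The last inequality holds in the standard case $R(i)\ge\delta I_m$ and in the
singular case $D(i)'D(i)\ge\delta I_m$ of \cite{HSX}. Under Assumption
\ref{assu1}, each $u\in\cU$ determines a unique solution of \eqref{state}, and
$\E\sup_{t\le T}X(t)^2<\infty$.

\section{BSDEs with unbounded coefficients}\label{sec:bsde}

In this section, processes, stopping times and the conditional expectations
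$\E_\tau$ refer to $\cF^W$. We study systems of the form
\begin{equation}\label{bsde}
-dY(i)=h(i)\,dt-Z(i)'dW,\qquad Y(T,i)=\xi(i),\qquad i\in\cM,
\end{equation}
where each $\xi(i)$ is bounded and $\cF^W_T$-measurable. We call $h$ the
generator. The word \emph{solution} always includes the requirements that $Y(i)$
is bounded and continuous and that $\int_0^T(|h(i)|+|Z(i)|^2)dt<\infty$ a.s.

Two such systems are attached to \eqref{LQ}. We omit the argument $i$ in the
$i$th equation. The first is the Riccati system
\begin{equation}\label{P}
\begin{cases}
-dP=\Big[(2A+|C|^2)P+2C'\Lambda+Q-\Gamma'\Sigma\Gamma
+\sum_{j}q_{ij}P(j)\Big]dt-\Lambda'dW,\\
P(T)=G,
\end{cases}
\end{equation}
where
\[
\Sigma=R+PD'D,\qquad \Gamma=\Sigma^{-1}\big(PB+D'(PC+\Lambda)\big).
\]
A solution is \emph{uniformly positive} if all $P(i)$ are bounded below by a
positive constant. In that case $\Sigma\ge\delta\min\{1,P\}I_m$, so $\Sigma^{-1}$
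exists and is bounded. The second system is linear:
\begin{equation}\label{K}
\begin{cases}
-dK=\Big[(A-B'\Gamma)K+(C-D\Gamma)'L+(PD'\rho-Rp)'\Gamma+Qq\\
\qquad\qquad-P(C'\rho+b)-\rho'\Lambda+\sum_{j}q_{ij}K(j)\Big]dt-L'dW,\\
K(T)=Gg.
\end{cases}
\end{equation}

Let $\cS$ be the Banach space of bounded continuous processes, with the
essential supremum norm $\|\cdot\|_\infty$. For $k=1,2$, let $\cB^k$ be the space
of processes $h$ for which
\[
\|h\|_{\cB^k}:=\sup_{\tau\le T}\ \esssup
\Big(\E_\tau\int_\tau^T|h|^k\,ds\Big)^{1/k}<\infty,
\]
where $\tau$ ranges over stopping times. These spaces are complete by Fatou's
lemma, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\|\beta'Z\|_{\cB^1}\le\|\beta\|_{\cB^2}\|Z\|_{\cB^2}.
\end{equation}
By definition, $Z\in\cB^2$ means that $\int_0^\cdot Z'dW$ is a BMO martingale. We
use the same symbols for spaces of families indexed by $\cM$. The norm of a
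family is the largest norm of its members.

\begin{lemma}\label{key}
Let $r\in(0,2)$ and $f\in\cB^1$, and let $\phi\ge0$ be a process with
$\|\phi\|_{\cB^2}^2\le N$. If a solution of \eqref{bsde} satisfies
\begin{equation}\label{growth}
\sgn(Y(i))\,h(i)\le\phi^r\max_j|Y(j)|+\phi\,|Z(i)|+|f(i)|,\qquad i\in\cM,
\end{equation}
then, with $c$ depending only on $r$, $T$ and $N$,
\begin{equation}\label{apriori}
\|Y\|_\infty+\|Z\|_{\cB^2}\le c\big(\|\xi\|_\infty+\|f\|_{\cB^1}\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\varepsilon=\frac38e^{-4-N/2}$ and
$S(t)=\max_i\big\|\sup_{t\le s\le T}|Y(s,i)|\big\|_\infty$. We may multiply
$(Y,Z,h,\xi,f)$ by any positive constant without affecting the hypotheses.

Suppose that $S(t)\le1$, and fix $i$, which we omit. On $[t,T]$ the process
$U=1+\varepsilon-Y^2$ takes values in $[\varepsilon,2]$. Write $a=|Y||Z|/U$. By
It\^o's formula and \eqref{growth}, the drift of $\log U$ is
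\[
\frac{2Yh-|Z|^2}{U}-2a^2
\le\frac2\varepsilon(\phi^r+|f|)+(2\phi a-2a^2)-\frac12|Z|^2 ,
\]
and $2\phi a-2a^2\le\phi^2/2$. Since $\log U$ is bounded, localization gives, for
stopping times $t\le\tau\le\sigma\le T$,
\begin{equation}\label{log}
\E_\tau\log U(\sigma)+\frac12\,\E_\tau\int_\tau^\sigma|Z|^2ds
\le\log U(\tau)+\frac N2
+\frac2\varepsilon\,\E_\tau\int_\tau^\sigma(\phi^r+|f|)\,ds .
\end{equation}
We read both bounds from this inequality.

Choose $\eta>0$ with $N^{r/2}\eta^{1-r/2}\le\varepsilon$. We claim that for every
$t\in[0,T]$,
\begin{equation}\label{step}
S(t)\le\max\big\{2S(t_1),\ \|f\|_{\cB^1}/\varepsilon\big\},
\qquad t_1=(t+\eta)\wedge T .
\end{equation}
If this fails, rescale so that $S(t)=1$. Then $S(t_1)<\frac12$ and
$\|f\|_{\cB^1}<\varepsilon$. For $s\in[t,t_1]$, H\"older's inequality gives
$\E_s\int_s^{t_1}\phi^r\le\varepsilon$. So \eqref{log} with $\tau=s$ and
$\sigma=t_1$ yields
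\[
\log\tfrac34\le\log U(s)+\tfrac N2+4,\qquad\text{that is,}\qquad
U(s)\ge2\varepsilon .
\]
Thus every $Y(i)^2$ is at most $1-\varepsilon$ on $[t,t_1]$ and at most $\frac14$
on $[t_1,T]$. This contradicts $S(t)=1$ and proves \eqref{step}. Applying
\eqref{step} $\lceil T/\eta\rceil$ times gives the bound on $\|Y\|_\infty=S(0)$.

Finally, if $S(0)+\|f\|_{\cB^1}\le1$, then \eqref{log} with $t=0$ and $\sigma=T$
gives $\|Z\|_{\cB^2}\le c$. By scaling,
$\|Z\|_{\cB^2}\le c(S(0)+\|f\|_{\cB^1})$ in general.
\end{proof}

For given $\xi$ and $h\in\cB^1$, the formula
$Y(t,i)=\E_t[\xi(i)+\int_t^Th(s,i)ds]$ and martingale representation produce a
solution of \eqref{bsde}. We denote it by
\[
\cI(\xi,h)=(Y,Z).
\]
Lemma \ref{key} with $\phi=0$ and $f=h$ shows that this solution is unique, and
that $\cI$ is a bounded linear map into $\cS\times\cB^2$.

\begin{theorem}\label{linear}
Let $r\in(0,2)$, let $\phi\ge0$ be a process with $\|\phi\|_{\cB^2}^2\le N$, and
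let the processes $\beta(i)\in\R^n$ and $\kappa_{ij},\gamma(i)\in\R$ satisfy
\[
|\beta(i)|\le\phi,\qquad \sum_j|\kappa_{ij}|\le\phi^r,\qquad
0\le\gamma(i)\le\phi^2,\qquad i\in\cM .
\]
Then for all bounded $\cF^W_T$-measurable $\xi$ and all $f\in\cB^1$, the system
\begin{equation}\label{lin}
\begin{cases}
-dY(i)=\Big[\beta(i)'Z(i)-\gamma(i)Y(i)+\sum_j\kappa_{ij}Y(j)+f(i)\Big]dt
-Z(i)'dW,\\
Y(T,i)=\xi(i),\qquad i\in\cM,
\end{cases}
\end{equation}
has exactly one solution. It belongs to $\cS\times\cB^2$ and satisfies
\eqref{apriori}.
\end{theorem}

\begin{remark}
Theorem 3.7 of \cite{HSX} is the case $\gamma=0$. It is stated there with one
dominating process $\phi(i)\in\cB^2$ for each regime and with
$|f(i)|\le|\phi(i)|^2$; take $\phi=\max_i|\phi(i)|$. We include $\gamma$ for use in
the Riccati system.
\end{remark}

\begin{proof}[Proof of Theorem \ref{linear}]
Write the generator as $\cA(Y,Z)+f$. By \eqref{CS} and $\phi^r\le1+\phi^2$, the
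linear map $\cA:\cS\times\cB^2\to\cB^1$ is bounded. Because $\gamma\ge0$, every
solution satisfies \eqref{growth}, even if $\cA$ is replaced by $\theta\cA$ with
$\theta\in[0,1]$. Lemma \ref{key} gives \eqref{apriori}, and hence uniqueness.

Define a bounded operator on $\cB^1$ by $\cT h=\cA\,\cI(0,h)$. The pair
$\cI(\xi,h)$ solves \eqref{lin} if $(\Id-\cT)h=f+\cA\,\cI(\xi,0)$, so it suffices
to invert $\Id-\cT$. For any $h\in\cB^1$, the pair $\cI(0,h)$ solves the system
with linear part $\theta\cA$, free term $h-\theta\cT h$ and terminal value $0$.
Hence \eqref{apriori} gives
$\|\cT h\|_{\cB^1}\le c\|h-\theta\cT h\|_{\cB^1}$, and so
\[
\|h\|_{\cB^1}\le c_0\|(\Id-\theta\cT)h\|_{\cB^1},\qquad\theta\in[0,1],
\]
with $c_0$ independent of $\theta$ and $h$. If $\Id-\theta\cT$ is invertible, its
inverse therefore has norm at most $c_0$. A Neumann series then inverts
$\Id-\bar\theta\cT$ whenever $c_0\|\cT\|\,|\bar\theta-\theta|<1$. Starting at
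$\theta=0$, we reach $\theta=1$ in finitely many steps.
\end{proof}

\begin{theorem}\label{riccati}
Under Assumptions \ref{assu1} and \ref{assu2}, the system \eqref{P} has exactly
one uniformly positive solution $(P,\Lambda)$, and $\Lambda\in\cB^2$.
\end{theorem}

\begin{proof}
Multiply the generator of \eqref{P} by $\theta\in[0,1]$. Through
$Y(i)=\log P(i)$ and $Z(i)=\Lambda(i)/P(i)$, the uniformly positive solutions of
the resulting system correspond exactly to the solutions of
\begin{equation}\label{logP}
-dY(i)=F^\theta_i(Y,Z(i))\,dt-Z(i)'dW,\qquad Y(T,i)=\log G(i),\qquad i\in\cM .
\end{equation}
Here $F_i^\theta(y,z)=\frac12|z|^2+\theta F_i(y,z)$ for
$(y,z)\in\R^\ell\times\R^n$, and, with coefficients in regime $i$,
\begin{gather*}
F_i(y,z)=2A+|C|^2+2C'z+e^{-y_i}Q-w'M^{-1}w+\sum_jq_{ij}e^{y_j-y_i},\\
w=B+D'(C+z),\qquad M=e^{-y_i}R+D'D\ge\delta\min\{1,e^{-y_i}\}I_m .
\end{gather*}
Thus $F_i$ is a polynomial in $z$ of degree at most two. Its coefficients and all
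their $y$-derivatives are bounded for bounded $y$, uniformly in $(t,\omega)$. By
\eqref{CS}, the maps $F(Y,Z)$ and $F^\theta(Y,Z)$ are therefore $C^1$ functions
of $(\theta,Y,Z)\in\R\times\cS\times\cB^2$ with values in $\cB^1$, and they are
bounded on bounded sets. Moreover,
\[
-\partial_{y_i}F_i=e^{-y_i}\big(Q+w'M^{-1}RM^{-1}w\big)
+\sum_{j\ne i}q_{ij}e^{y_j-y_i}\ge0 .
\]
So for $\theta\in[0,1]$ and $y$ in a bounded set,
\begin{equation}\label{deriv}
|\partial_zF^\theta_i|\le c(1+|z|),\qquad
0\le-\partial_{y_i}F^\theta_i\le c(1+|z|^2),\qquad
|\partial_{y_j}F^\theta_i|\le c\quad(j\ne i).
\end{equation}
These are the bounds that Theorem \ref{linear} requires of $\beta(i)$,
$\gamma(i)$ and $\kappa_{ij}$. Let $\Theta$ be the set of $\theta\in[0,1]$ for
which \eqref{logP} has a solution. It contains $0$, with $P(t,i)=\E_tG(i)$.

\emph{Step 1: bounds independent of $\theta$ and of the solution.} Since
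$\Gamma'\Sigma\Gamma\ge0$, the generator of the positive process $P(i)$ is at
most $c(1+\max_jP(j)+|\Lambda(i)|)$. Lemma \ref{key}, with constant $\phi$ and
$f$, gives $\|P\|_\infty+\|\Lambda\|_{\cB^2}\le c$. Hence $M\ge c^{-1}I_m$ along
the solution. As $Q\ge0$ and $\sum_jq_{ij}e^{y_j-y_i}\ge q_{ii}$, it follows that
\[
F_i^\theta(Y,Z(i))\ge-\lambda\big(1+|Z(i)|^2\big)
\]
for a constant $\lambda>0$ depending only on the data. By It\^o's formula, the
bounded process $\exp(2\lambda^2t-2\lambda Y(t,i))$ has nonnegative drift, so it
is a submartingale. Since $G\ge\delta$, this gives
$P(i)\ge\delta e^{-\lambda T}$. Consequently $\|Y\|_\infty+\|Z\|_{\cB^2}\le c$.

\emph{Step 2: solutions are unique and $\Theta$ is closed.} Let $(Y,Z)$ and
$(\bar Y,\bar Z)$ solve \eqref{logP} with parameters $\theta$ and $\bar\theta$.
Their difference solves \eqref{lin} with $\xi=0$,
$f=(\theta-\bar\theta)F(\bar Y,\bar Z)$ and $\kappa_{ii}=0$. The coefficients
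$\beta(i)$, $-\gamma(i)$ and $\kappa_{ij}$ $(j\ne i)$ are the averages of
$\partial_zF_i^\theta$, $\partial_{y_i}F_i^\theta$ and $\partial_{y_j}F_i^\theta$
over the segment joining the two solutions. By \eqref{deriv} and Step 1, Theorem
\ref{linear} applies with $r=1$ and
$\phi=c\big(1+\sum_i(|Z(i)|+|\bar Z(i)|)\big)$, and $N$ depends only on the data.
Hence
\[
\|Y-\bar Y\|_\infty+\|Z-\bar Z\|_{\cB^2}\le c\,|\theta-\bar\theta| .
\]
Taking $\theta=\bar\theta$ proves uniqueness. Along a convergent sequence in
$\Theta$, the solutions converge in $\cS\times\cB^2$, and the identity
$(Y,Z)=\cI(\log G,F^\theta(Y,Z))$ passes to the limit. So $\Theta$ is closed.

\emph{Step 3: $\Theta$ is open in $[0,1]$.} By Step 1, solutions of \eqref{logP}
correspond to zeros of the $C^1$ map
\[
\Phi:\R\times\cB^1\to\cB^1,\qquad
\Phi(\theta,h)=h-F^\theta\big(\cI(\log G,h)\big).
\]
At a zero with $\theta\in[0,1]$ we have
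$\partial_h\Phi=\Id-\cA\,\cI(0,\cdot)$, where $\cA$ is the derivative of
$F^\theta$ at the solution. By \eqref{deriv}, this is an operator $\Id-\cT$ of
the kind inverted in the proof of Theorem \ref{linear}. The implicit function
theorem in Banach spaces gives a zero for every nearby $\theta$.

Therefore $\Theta=[0,1]$, and the case $\theta=1$ is the assertion.
\end{proof}

\begin{corollary}\label{corK}
Under Assumptions \ref{assu1} and \ref{assu2}, with $(P,\Lambda)$ as in Theorem
\ref{riccati}, the system \eqref{K} has exactly one solution $(K,L)$, and
$(K,L)\in\cS\times\cB^2$.
\end{corollary}

\begin{proof}
Since $|\Gamma(i)|\le c(1+|\Lambda(i)|)$, the coefficients and the free term of
\eqref{K} are dominated by $\phi=c(1+\sum_i|\Lambda(i)|)\in\cB^2\subset\cB^1$.
Apply Theorem \ref{linear} with $r=1$ and $\gamma=0$.
\end{proof}

\section{Solution to the LQ problem}\label{sec:solution}

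Take $(P,\Lambda)$ and $(K,L)$ from Theorem \ref{riccati} and Corollary
\ref{corK}. In each regime define
\[
\psi=D'(P\rho-L)-KB-Rp,\qquad
\zeta=P|\rho|^2-2Kb-2\rho'L+Qq^2+p'Rp-\psi'\Sigma^{-1}\psi .
\]
Since $|\zeta|\le c(1+|L|^2)$, we have $\E\int_0^T|\zeta(t,\alpha_t)|dt<\infty$.

\begin{theorem}\label{main}
Under Assumptions \ref{assu1} and \ref{assu2}, the problem \eqref{LQ} has a
unique optimal control. It is generated by the feedback
\begin{equation}\label{feedback}
u^*(t,X,i)=-\Gamma(t,i)X-\Sigma(t,i)^{-1}\psi(t,i),
\end{equation}
and the optimal value is
\begin{equation}\label{value}
V(x,i_0)=P(0,i_0)x^2-2K(0,i_0)x+\E\big[G(\alpha_T)g(\alpha_T)^2\big]
+\E\int_0^T\zeta(t,\alpha_t)\,dt .
\end{equation}
\end{theorem}

\begin{proof}
Let $(X,u)$ be any $\cF$-adapted pair satisfying \eqref{state} with
$\int_0^T|u|^2dt<\infty$ a.s. Write $dX=\mu\,dt+\nu'dW$, and put
\[
v(t,i)=P(t,i)X(t)^2-2K(t,i)X(t),\qquad \chi=Q(X-q)^2+(u-p)'R(u-p).
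\]
From now on, coefficients are evaluated at $(t,\alpha_t)$, and $u^*$ at
$(t,X(t),\alpha_t)$.

By independence, $W$ is an $\cF$-Brownian motion, and
$\mathbf 1_{\{\alpha_t=j\}}-\int_0^tq_{\alpha_sj}\,ds$ is an $\cF$-martingale of
finite variation. Each $v(\cdot,j)$ is a continuous semimartingale. Apply the
product rule to $v(t,\alpha_t)=\sum_j\mathbf 1_{\{\alpha_t=j\}}v(t,j)$. The chain
contributes the drift $\sum_jq_{\alpha_tj}v(t,j)$, which cancels the sums over
$j$ in \eqref{P} and \eqref{K}. Let $h^P$ and $h^K$ be the generators of those
systems without these sums. Then the drift of $v(t,\alpha_t)+\int_0^t\chi\,ds$ is
\begin{align*}
&-h^PX^2+2h^KX+2(PX-K)\mu+P|\nu|^2+2(X\Lambda-L)'\nu+\chi\\
&\qquad=(u+\Gamma X)'\Sigma(u+\Gamma X)+2\psi'(u+\Gamma X)
+\psi'\Sigma^{-1}\psi+\zeta\\
&\qquad=(u-u^*)'\Sigma(u-u^*)+\zeta .
\end{align*}
Localize the martingale part by increasing stopping times $\tau_k$, a.s.\ equal
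to $T$ for large $k$, such that $X$ and $\int_0^\cdot|u|^2ds$ are bounded on
$[0,\tau_k]$. For $\tau=t\wedge\tau_k$ we obtain
\begin{equation}\label{square}
\E\Big[v(\tau,\alpha_\tau)+\int_0^\tau\chi\,ds\Big]
=v(0,i_0)+\E\int_0^\tau\Big((u-u^*)'\Sigma(u-u^*)+\zeta\Big)ds .
\end{equation}

If $u\in\cU$, then $\E\sup_tX(t)^2<\infty$. Take $t=T$ and let $k\to\infty$,
using monotone convergence for the term containing $u-u^*$ and dominated
convergence for the others. Since $v(T,i)=G(i)(X(T)-g(i))^2-G(i)g(i)^2$, we get
\[
J(x,i_0,u)=V^*+\E\int_0^T(u-u^*)'\Sigma(u-u^*)\,dt,
\]
where $V^*$ is the right side of \eqref{value}. As $\Sigma>0$, we have
$J(x,i_0,u)\ge V^*$, with equality exactly when $u$ follows the feedback
\eqref{feedback}. By the next lemma, exactly one $u\in\cU$ does so.
\end{proof}

\begin{lemma}
Under Assumptions \ref{assu1} and \ref{assu2}, equation \eqref{state} with
$u(t)=u^*(t,X(t),\alpha_t)$ is satisfied by exactly one continuous $\cF$-adapted
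process $X$, and the resulting control $u$ belongs to $\cU$.
\end{lemma}

\begin{proof}
The equation has the form $dX=(\mu_1X+\mu_0)dt+(\nu_1X+\nu_0)'dW$, with
coefficients that are a.s.\ square integrable in time. Put
$\Psi(t)=\exp\big(\int_0^t(\mu_1-\frac12|\nu_1|^2)ds+\int_0^t\nu_1'dW\big)$. By
It\^o's formula, the equation is equivalent to
\[
d(X/\Psi)=\Psi^{-1}\big[(\mu_0-\nu_1'\nu_0)\,dt+\nu_0'dW\big],
\]
which gives existence and uniqueness. Since $X$ is continuous,
$\int_0^T|u|^2dt<\infty$ a.s. Thus \eqref{square} holds with $u=u^*$, and its
right side is bounded uniformly in $t$ and $k$.

Now $v\ge c^{-1}X^2-c$, because $P$ is uniformly positive and $K$ is bounded.
Also $\chi\ge\frac12u'Ru-c$. Hence
\begin{equation}\label{bound}
\E\big[X(t\wedge\tau_k)^2\big]+\E\int_0^{t\wedge\tau_k}u'Ru\,ds\le c ,
\end{equation}
and in particular $\E\int_0^{\tau_k}X^2ds\le cT$. The drift of $X^2$ is
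\[
2X\mu+|\nu|^2\ge|Du|^2-\frac\delta2|u|^2-c(1+X^2).
\]
Integrating up to $\tau_k$ and using \eqref{bound} and Assumption \ref{assu2}, we
find
\[
\delta\,\E\int_0^{\tau_k}|u|^2ds
\le\E\int_0^{\tau_k}\big(u'Ru+|Du|^2\big)ds
\le c+\frac\delta2\,\E\int_0^{\tau_k}|u|^2ds .
\]
The choice of $\tau_k$ makes these expectations finite, so
$\E\int_0^{\tau_k}|u|^2ds\le2c/\delta$. Letting $k\to\infty$ gives $u\in\cU$.
\end{proof}

\end{document}
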